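\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\Ip}{\mathbb{I}_p}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Eigenvector matrices and the generalized block qd-algorithm]{Eigenvector matrices of the non-commutative hungry Toda lattice and their application in convergence analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

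\subjclass[2020]{15A18, 37K10, 65F15}
\keywords{Block qd-algorithm, discrete spectral transformations, non-commutative integrable systems}

\begin{abstract}
In this paper, we give a short proof of the two convergence theorems of Wang, Li, Lu and Sun for the generalized block qd-algorithm. As in their work, the iteration is assumed not to break down, and the initial matrix is diagonalizable and satisfies a separation condition on its eigenvalues and minor conditions on its eigenvectors. We show that each block row of the evolving eigenvector matrix is determined by one linear equation whose coefficients converge. This treats simple and multiple eigenvalues together, without auxiliary LU decompositions or perturbation estimates.
\end{abstract}

\maketitle

\section{Introduction}\label{sec.1}

Rutishauser's qd-algorithm and the LR algorithm that grew out of it \cite{rutishauser58,gutknecht11} are early examples of what are now called integrable algorithms. The qd recurrence is the discrete Toda equation, and the work of Symes \cite{symes82} and of Deift, Nanda and Tomei \cite{deift83} tied the continuous Toda flow to the QR algorithm. A qd-algorithm with non-commuting entries appeared in the work of Wynn \cite{wynn63}. Draux and Sadik later obtained convergence theorems for block tridiagonal and block band matrices \cite{draux10,draux12}.

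There are three classical ways to prove that such an iteration converges. Rutishauser \cite{rutishauser58} expanded determinants and compared their dominant terms; see \cite{shinjo16} for a treatment of the scalar discrete Toda equation by Hankel determinants. Wilkinson \cite{wilkinson65} replaced the expansions by triangular decompositions of the eigenvector matrix, of its inverse, and of a perturbation of the identity. Parlett and Poole \cite{parlett73} and Watkins and Elsner \cite{watkins91} studied the convergence of iterated subspaces. For the LR algorithm, this last approach also requires control of the condition numbers of the transforming matrices.

Recently, Wang, Li, Lu and Sun \cite{wang24} derived a discrete non-commutative hungry Toda lattice from the matrix-valued bi-orthogonal polynomials of \cite{gilson23}. Its finite truncation is an algorithm for block Hessenberg matrices, which they named the generalized block qd-algorithm. Their main results \cite[Theorems 4.2 and 4.3]{wang24} concern a run without breakdown from a diagonalizable matrix whose distinct eigenvalues have distinct moduli. If certain block minors are nonzero, then the matrices obtained after complete sweeps tend to a block upper bidiagonal matrix. The proofs follow Wilkinson's pattern, once for simple and once for multiple eigenvalues. Each uses three auxiliary block LU decompositions, a diagonal dominance argument, and the continuity and uniqueness of triangular factors.

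The purpose of this paper is to obtain both theorems from a single linear equation. We let the lattice act on the eigenvector matrix. The Geronimus transformation shows that a block row changes only by combinations of the rows above it. The Christoffel transformation shows that the same row annihilates an explicit convergent matrix. Substituting one fact into the other gives equation \eqref{key}, in which we pass to the limit. The only analysis needed is that $z^k\to0$ for $|z|<1$ and that matrix inversion is continuous. The ingredients have classical antecedents, which we identify in Section \ref{sec.6}, but no result of \cite{wang24} and no convergence theorem for the LR algorithm is used.

In Section \ref{sec.2}, we recall the algorithm and fix the assumptions. The spectral transformations of eigenvector matrices are derived in Section \ref{sec.3}. In Section \ref{sec.4}, we prove the convergence theorem and read off the two theorems of \cite{wang24}. We also show that, given the other assumptions, our last minor condition is necessary. Section \ref{sec.5} contains two exactly solvable examples, and Section \ref{sec.6} compares the proof with earlier ones.

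\section{A brief review of the generalized block qd-algorithm}\label{sec.2}

In this section, we recall the lattice of \cite{wang24} and introduce the spectral data in which the hypotheses are expressed.

\subsection{The finite lattice}
Let $n\geq2$ and $p,\theta\geq1$ be integers. The generalized block qd-algorithm is the system
\begin{align}\label{toda}
\begin{aligned}
q_m^{(\alpha+1)}+e_{m-1}^{(\alpha+\theta)}&=q_m^{(\alpha)}+e_m^{(\alpha)},&&1\leq m\leq n,\\
e_m^{(\alpha+\theta)}q_m^{(\alpha+1)}&=q_{m+1}^{(\alpha)}e_m^{(\alpha)},&&1\leq m\leq n-1,
\end{aligned}
\end{align}
for real or complex $p\times p$ matrices, with $e_0^{(\alpha)}=e_n^{(\alpha)}=0$. As in \cite{wang24}, we consider a run without breakdown, so that a solution of \eqref{toda} is given for all $\alpha=0,1,2,\dots$. Put
\begin{align*}
\sR^{(\alpha)}=\begin{pmatrix}
q_1^{(\alpha)}&\Ip&&\\
&q_2^{(\alpha)}&\ddots&\\
&&\ddots&\Ip\\
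&&&q_n^{(\alpha)}
\end{pmatrix},\qquad
\sL^{(\alpha)}=\begin{pmatrix}
\Ip&&&\\
e_1^{(\alpha)}&\Ip&&\\
&\ddots&\ddots&\\
&&e_{n-1}^{(\alpha)}&\Ip
\end{pmatrix}.
\end{align*}
Comparing diagonal and subdiagonal blocks shows that \eqref{toda} is equivalent to
\begin{align}\label{lax}
\sL^{(\alpha+\theta)}\sR^{(\alpha+1)}=\sR^{(\alpha)}\sL^{(\alpha)}.
\end{align}
The matrices to be studied are
\begin{align*}
\sJ^{(\alpha)}=\sL^{(\alpha)}\sL^{(\alpha+1)}\cdots\sL^{(\alpha+\theta-1)}\sR^{(\alpha)}.
\end{align*}
They are block lower Hessenberg, with $\Ip$ on the block superdiagonal.

\subsection{Spectral data}
Throughout the paper, $\sJ^{(0)}$ is diagonalizable over $\mathbb{C}$, and we write
\begin{align*}
\sJ^{(0)}=XDY,\qquad Y=X^{-1},\qquad D=\diag(\lambda_1,\dots,\lambda_{np}).
\end{align*}
When an index $m\in\{1,\dots,n-1\}$ is fixed, matrices of order $np$ are partitioned as
\begin{align*}
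M=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix},\qquad
D=\begin{pmatrix}D_1&0\\0&D_2\end{pmatrix},
\end{align*}
with $M_{11}$ and $D_1$ of order $mp$. Rows and columns keep their original numbers. The $n-1$ determinants $\det M_{11}$ are the \emph{leading block minors} of $M$, called dominant principal block minors in \cite{wang24}.

Our separation condition is that, for every $m\in\{1,\dots,n-1\}$,
\begin{align}\label{sep}
|\lambda_a|<|\lambda_b|\quad\text{or}\quad\lambda_a=\lambda_b\qquad\text{whenever } b\leq mp<a.
\end{align}
It implies that $D_1$ is invertible. Indeed, a zero eigenvalue of $D_1$ would force $D_2=0$, and so $\rank D<(n-1)p$. But $\rank D=\rank\sR^{(0)}\geq(n-1)p$, since deleting the first block column and the last block row of $\sR^{(0)}$ leaves a unit triangular matrix.

If $Y_{11}$ is also invertible, we may therefore define
\begin{align}\label{ck}
C_k=D_2^k\,Y_{21}Y_{11}^{-1}D_1^{-k},\qquad C=\lim_{k\to\infty}C_k.
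\end{align}
The limit exists by \eqref{sep}, because $(C_k)_{ab}=(\lambda_a/\lambda_b)^k(C_0)_{ab}$. Thus $C$ keeps the entries of $Y_{21}Y_{11}^{-1}$ with $\lambda_a=\lambda_b$ and is zero elsewhere.

\section{Eigenvector matrices and discrete spectral transformations}\label{sec.3}

In this section, we set up analogues of the Geronimus and Christoffel transformations of \cite[Section 3.3]{wang24}, with the variable of the polynomials replaced by the matrix $D$. The Geronimus transformation serves as a definition:
\begin{align}\label{ger}
\Psi^{(0)}=X,\qquad \Psi^{(\alpha)}=\sL^{(\alpha)}\Psi^{(\alpha+1)}.
\end{align}

\begin{proposition}\label{prop.chr}
For every $\alpha\geq0$, we have
\begin{align}\label{chr}
\sR^{(\alpha)}\Psi^{(\alpha)}=\Psi^{(\alpha+\theta)}D,\qquad
\sJ^{(\alpha)}\Psi^{(\alpha)}=\Psi^{(\alpha)}D.
\end{align}
Moreover, the matrices $\Psi_k=\Psi^{(\theta k)}$ have the following properties:
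\begin{enumerate}
\item[(i)] $\Psi_kY$ is unit block lower triangular;
\item[(ii)] $\Psi_kD^kY$ is block upper triangular.
\end{enumerate}
\end{proposition}

\begin{proof}
The two identities in \eqref{chr} are equivalent, since they differ by the invertible left factor $\sL^{(\alpha)}\cdots\sL^{(\alpha+\theta-1)}$. The second holds for $\alpha=0$. If the first holds for $\alpha$, then \eqref{lax} and \eqref{ger} give
\begin{align*}
\sR^{(\alpha+1)}\Psi^{(\alpha+1)}
=\bigl(\sL^{(\alpha+\theta)}\bigr)^{-1}\sR^{(\alpha)}\Psi^{(\alpha)}
=\Psi^{(\alpha+\theta+1)}D,
\end{align*}
which proves \eqref{chr} by induction.

Both matrices in (i) and (ii) equal the identity for $k=0$. Passing from $k$ to $k+1$ multiplies the first on the left by inverses of matrices $\sL^{(\alpha)}$, by \eqref{ger}, and the second by $\sR^{(\theta k)}$, by \eqref{chr}.
\end{proof}

Properties (i) and (ii) play the roles of monicity and orthogonality for polynomials.

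\section{Convergence of the generalized block qd-algorithm}\label{sec.4}

In this section, we combine properties (i) and (ii) into a linear equation and take its limit.

\subsection{The convergence theorem}

\begin{theorem}\label{th.main}
Let a solution of \eqref{toda} be given for all $\alpha\geq0$, with $\sJ^{(0)}=XDY$ satisfying \eqref{sep}. Suppose that $Y_{11}$ and $X_{11}+X_{12}C$ are invertible for each $m=1,\dots,n-1$. Then both limits below exist, and
\begin{align}\label{limit}
\lim_{k\to\infty}\sJ^{(\theta k)}=\lim_{k\to\infty}
\begin{pmatrix}
q_1^{(\theta k)}&\Ip&&\\
&q_2^{(\theta k)}&\ddots&\\
&&\ddots&\Ip\\
&&&q_n^{(\theta k)}
\end{pmatrix}.
\end{align}
\end{theorem}

\begin{proof}
By (i), the first block row of $\Psi_k$ is constant. Fix $m\in\{1,\dots,n-1\}$, and let $\psi_k$ and $x$ be the $(m+1)$-th block rows of $\Psi_k$ and $X$. Since $\Psi_k=(\Psi_kY)X$, property (i) gives
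\begin{align*}
\psi_k=x+c_k\begin{pmatrix}X_{11}&X_{12}\end{pmatrix}
\end{align*}
for some $p\times mp$ matrix $c_k$. By (ii), $\psi_k$ annihilates the first $mp$ columns of $D^kY$, namely
\begin{align*}
\begin{pmatrix}D_1^kY_{11}\\D_2^kY_{21}\end{pmatrix}
=\begin{pmatrix}I\\C_k\end{pmatrix}D_1^kY_{11}.
\end{align*}
Cancelling the invertible factor $D_1^kY_{11}$, we obtain
\begin{align}\label{key}
c_k\,(X_{11}+X_{12}C_k)=-x\begin{pmatrix}I\\C_k\end{pmatrix}.
\end{align}
The right-hand side converges, and $X_{11}+X_{12}C_k$ tends to an invertible matrix. Hence $c_k$ converges, and so does $\psi_k$.

Thus $\Psi_k$ has a limit $\Psi_\infty$, which is invertible because $\det\Psi_k=\det X$ by (i). By \eqref{chr},
\begin{align*}
\sJ^{(\theta k)}=\Psi_kD\Psi_k^{-1},\qquad \sR^{(\theta k)}=\Psi_{k+1}D\Psi_k^{-1},
\end{align*}
and both tend to $\Psi_\infty D\Psi_\infty^{-1}$.
\end{proof}

\subsection{Simple and multiple eigenvalues}
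In this part, we check that the hypotheses of \cite{wang24} imply those of Theorem \ref{th.main}. The run is still assumed not to break down.

\begin{corollary}[{\cite[Theorem 4.2]{wang24}}]\label{cor.1}
If $|\lambda_1|>\cdots>|\lambda_{np}|$ and the leading block minors of $X$ and $X^{-1}$ are nonzero, then \eqref{limit} holds.
\end{corollary}

\begin{proof}
Condition \eqref{sep} holds, and $C=0$ for every $m$.
\end{proof}

The statement for multiple eigenvalues involves one more matrix. When the leading block minors of $Y$ are nonzero, write $Y=LU$ with $L$ unit block lower triangular and $U$ block upper triangular. Following \cite{wang24}, put $\tilde L_{ab}=L_{ab}$ if $\lambda_a=\lambda_b$, and $\tilde L_{ab}=0$ otherwise.

\begin{corollary}[{\cite[Theorem 4.3]{wang24}}]\label{cor.2}
Let $\sJ^{(0)}$ be diagonalizable with $|\lambda_1|\geq\cdots\geq|\lambda_{np}|$, and suppose that eigenvalues of equal modulus are equal. If the leading block minors of $X^{-1}$ and $X\tilde L$ are nonzero, then \eqref{limit} holds.
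\end{corollary}

\begin{proof}
Again \eqref{sep} holds. Since $Y_{21}Y_{11}^{-1}=L_{21}L_{11}^{-1}$, we have
\begin{align*}
C_k\,(D_1^kL_{11}D_1^{-k})=D_2^kL_{21}D_1^{-k},
\end{align*}
whose limit is $C\tilde L_{11}=\tilde L_{21}$. Hence $(X\tilde L)_{11}=(X_{11}+X_{12}C)\tilde L_{11}$, so $X_{11}+X_{12}C$ is invertible.
\end{proof}

This completes the proof of both theorems. The second is stated in \cite{wang24} with a further hypothesis on the minors of $X$, which we have not needed. A zero eigenvalue is also covered, since only $D_1$ has been inverted.

\subsection{The limit and the necessity of the minor condition}
In this part, we record two consequences of the method that are not needed above. Write $Z=\left(\begin{smallmatrix}I\\C\end{smallmatrix}\right)$. If $\Psi_\infty$ is the limit of any subsequence of $\Psi_k$, then $N=\Psi_\infty Y$ is unit block lower triangular by (i). By (ii), the last $n-m$ block rows of $\Psi_k\left(\begin{smallmatrix}I\\C_k\end{smallmatrix}\right)$ vanish, so
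\begin{align}\label{T}
\Psi_\infty Z=\begin{pmatrix}T\\0\end{pmatrix},\qquad T=N_{11}(X_{11}+X_{12}C).
\end{align}
The matrix $T$ is invertible, because $\Psi_\infty Z=NXZ$ has rank $mp$.

\begin{proposition}\label{prop.sharp}
Let a solution of \eqref{toda} be given for all $\alpha\geq0$, with $\sJ^{(0)}=XDY$ satisfying \eqref{sep}, and let the leading block minors of $Y$ be nonzero.
\begin{enumerate}
\item If $X_{11}+X_{12}C$ is invertible for every $m$, then $\lim_k q_j^{(\theta k)}$ has the eigenvalues $\lambda_{(j-1)p+1},\dots,\lambda_{jp}$, for $j=1,\dots,n$.
\item Otherwise, $\|\sJ^{(\theta k)}\|\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\sR_\infty=\Psi_\infty D\Psi_\infty^{-1}$ be the limit in \eqref{limit}. From $D_2C=CD_1$ we get $DZ=ZD_1$, so \eqref{T} gives $(\sR_\infty)_{11}T=TD_1$. The first $m$ diagonal blocks of $\sR_\infty$ therefore have, together, the eigenvalues $\lambda_1,\dots,\lambda_{mp}$. This also holds for $m=n$, and the claim follows by comparing consecutive values of $m$.

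(2) Suppose that $\sJ^{(\theta k)}$ is bounded along a subsequence. By the Hessenberg form, the $j$-th block row of $\sJ^{(\theta k)}\Psi_k=\Psi_kD$ expresses the $(j+1)$-th block row of $\Psi_k$ through the preceding ones, with bounded coefficients. The first block row is constant, so $\Psi_k$ is bounded along the subsequence and has a limit point. Then \eqref{T} shows that $X_{11}+X_{12}C$ is invertible for every $m$.
\end{proof}

\section{Examples}\label{sec.5}

In this section, we illustrate both cases of Proposition \ref{prop.sharp} by exact solutions.

\begin{example}
Take $\theta=p=1$, $n=2$ and $(q_1^{(0)},e_1^{(0)},q_2^{(0)})=(2,\frac12,\frac32)$. Then
\begin{align*}
\sJ^{(0)}=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad
X=2Y=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad
D=\diag(3,1),\quad C_k=3^{-k}.
\end{align*}
Equation \eqref{key} reads $c_k(1+3^{-k})=-(1-3^{-k})$. The $(1,1)$ entry of \eqref{chr} is $q_1^{(k)}+1+c_k=3$, so
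\begin{align*}
q_1^{(k)}=3-\frac{2}{3^k+1}\longrightarrow3.
\end{align*}
\end{example}

\begin{example}
Take $\theta=1$, $n=p=2$ and $E=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Substitution shows that
\begin{align*}
q_1^{(k)}=\diag(4,1)+\tfrac{3^k-1}{2}E,\quad
e_1^{(k)}=3^kE,\quad
q_2^{(k)}=\diag(3,2)-\tfrac{3^{k+1}-3}{2}E
\end{align*}
is an unbounded solution of \eqref{toda}. The eigenvalues of $\sJ^{(0)}$ are $4,3,2,1$, so $C=0$. The left eigenvectors for $4$ and $3$ are $(3,1,3,2)$ and $(0,1,2,3)$, so $Y_{11}$ is invertible. The right eigenvectors are $(1,0,0,0)^\top$ and $(1,0,-1,0)^\top$, so $X_{11}$ is singular. Hence the last hypothesis of Theorem \ref{th.main} does not follow from the others.
\end{example}

\begin{remark}
Both numerical examples in \cite[Section 5]{wang24} have non-real conjugate eigenvalues, so Corollaries \ref{cor.1} and \ref{cor.2} do not apply to them. When the spectra tabulated there are ordered by decreasing modulus, each conjugate pair lies within one block and \eqref{sep} holds. We have not checked the minor conditions for those two matrices.
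\end{remark}

\section{Conclusions and discussions}\label{sec.6}

Under their original hypotheses, the two convergence theorems of \cite{wang24} reduce to Proposition \ref{prop.chr} and the linear equation \eqref{key}. Multiple eigenvalues change nothing in the argument except the value of $C$. The only triangular decomposition that we introduce is the one needed to state the hypothesis of Corollary \ref{cor.2}, and it plays no part in Theorem \ref{th.main}.

Several of the ideas are due to others. Properties (i) and (ii) are an eigenvector form of Rutishauser's identity between the powers of a matrix and its accumulated LR factors. It is also his observation that convergence of the accumulated lower factors forces a triangular limit \cite{rutishauser58}. Rescaling by powers of $D$ is Wilkinson's device \cite{wilkinson65}, and a related conjugation linearizes the continuous Toda flow in \cite{martinez26}. The matrix $C_k$ is the usual graph coordinate of an iterated subspace, in the spirit of \cite{parlett73,watkins91}. The transformations \eqref{ger} and \eqref{chr} are modelled on those of \cite{wang24}. For $p=\theta=1$, their connection with eigenvectors can be seen in \cite[Lemma 2 and Proposition 4]{shinjo16}.

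What we add is the step of solving directly for the rows of the eigenvector matrix. Equation \eqref{key} replaces the expansion of minors in Rutishauser's proof. It replaces the repeated decompositions, together with their uniqueness and continuity, in Wilkinson's proof and in \cite{wang24}. It also removes the need to estimate distances between subspaces and to bound condition numbers separately, since it gives the convergence of the transforming matrices themselves. We have not addressed the question of which initial data lead to a breakdown of the recurrence.

\end{document}
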